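# Sharp Generalization Bounds for Parameterized Quantum Models Under Gate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized quantum models run on noisy hardware, yet the standard generalization bound for them ignores the noise. For $d$ parameters, each used $M$ times, and $N$ samples, that bound has order $\sqrt{d\log(Md)/N}$, which is optimal for noiseless circuits. This study determines the optimal order under gate noise. For dephasing, depolarizing or amplitude damping noise of rate $p\le 1/2$, the worst-case generalization gap is
$$\min\Big\{1,\sqrt{d\log(1+M\min\{d,1/p\})/N}\Big\}$$
up to absolute constants. Our main theorem is a finer bound that depends on the trained parameters through a Fisher information matrix of the noisy gates. It needs no assumption on gradients or determinants, and it is dimension-free near the initialization. We prove matching lower bounds for every training algorithm. The theorem replaces the Fisher information bound of Khanal and Rivas, which we show is false as stated.

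## 1 Introduction

Quantum machine learning (QML) fits the gates of a quantum circuit to a finite sample. The fitted model is useful only if its training error predicts its error on new data. Noise limits how precisely a circuit can respond to its parameters, so it should also limit how much the circuit can memorize. We ask how large this effect is.

Caro et al. [2] proved the bound $O(\sqrt{d\log(Md)/N})$ for $d$ trainable local gates used at most $M$ times each. A matching worst-case lower bound is reported by Senge [3]. Other analyses use effective dimension [4], mutual information [5], or PAC-Bayesian arguments [6, 7]. In particular, [7] obtains a Fisher log-determinant bound for a predictor whose parameters are deliberately randomized. Noise has been treated through a global damping factor [8] and through resource measures [9]. For suitable circuits, Pauli noise does not increase Rademacher complexity [10]. Noise-induced regularization has also been studied for Born machines [11] and through a surrogate model [12]. Our starting point is the theorem of Khanal and Rivas [1], which asserts
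$$R(\theta)\le \hat R_N(\theta)+\frac{12\sqrt{\pi d}}{\sqrt N}\,L_f\Big(\frac{V_\Theta}{V_d\,m}\Big)^{1/d}+3\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{1}$$
Here $L_f$ bounds the gradient of the model, $V_\Theta$ and $V_d$ are the volumes of the parameter space and the unit ball, and $m^2$ is a lower bound on the determinant of the quantum Fisher information matrix (QFIM). To our knowledge, no earlier work determines how the worst-case gap depends on the rate of local gate noise.

This work determines that dependence. We prove a bound in which the Fisher volume enters only through its logarithm. It covers the noise model of [1] as well as noise after every gate. Under gate noise it turns the factor $\log(Md)$ of [2] into $\log(M/p)$, and we show that no further gain is possible. The upper bounds combine the classical simulation method of noisy metrology [13], quasi-probability decompositions [14], a mixture inequality [15], an entropy bound for Rademacher complexity [16], and program states for phase gates [17]. The lower bound combines GHZ probes [19], random Fourier features [20], and Fano's method.

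Section 2 fixes the setting. Sections 3 and 4 define the Fisher matrix and the complexity measure. Section 5 states the generalization bound and its corollaries, and Section 6 shows that they are tight. Sections 7 and 8 discuss and summarize the results. The appendices contain the derivations.

## 2 Preliminary Definitions

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Supervised Learning

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from a distribution $P$. Let the loss $l:\mathcal Y\times\mathbb R\to[0,1]$ be $L$-Lipschitz in its second argument. For a model $f_\theta$, define
$$R(\theta)=\mathbb E\,l(y,f_\theta(x)),\qquad \hat R_N(\theta)=\frac1N\sum_i l(y_i,f_\theta(x_i)),$$
$$\mathrm{Gap}(\Theta)=\mathbb E_D\sup_{\theta\in\Theta}\big[R(\theta)-\hat R_N(\theta)\big],\qquad \hat{\mathcal R}_N(\Theta)=\mathbb E_\sigma\sup_{\theta\in\Theta}\frac1N\sum_i\sigma_if_\theta(x_i),$$
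where the $\sigma_i$ are independent uniform signs. Symmetrization, contraction and McDiarmid's inequality [21, Theorem 3.3 and Lemma 5.7] give
$$\mathrm{Gap}(\Theta)\le 2L\,\mathbb E_D\hat{\mathcal R}_N(\Theta),\qquad \sup_\Theta\,[R-\hat R_N]\le \mathrm{Gap}(\Theta)+\sqrt{\frac{\log(1/\delta)}{2N}},\tag{2}$$
the second with probability at least $1-\delta$.

### 2.2 Quantum Machine Learning

A circuit has $T$ trainable gates $\mathcal U_t^\phi(\rho)=e^{-i\phi G_t/2}\rho\, e^{i\phi G_t/2}$, where $G_t$ is Hermitian and $G_t^2=I$. Gate $t$ uses the parameter $\theta_{j(t)}$ and is followed by a noise channel $\mathcal N_t$. Each of the $d$ parameters is used at least once. The model is
$$\rho_t=\Phi_t^x\circ\mathcal N_t\circ\mathcal U_t^{\theta_{j(t)}}(\rho_{t-1}),\qquad f_\theta(x)=\eta\,\mathrm{Tr}[O\rho_T],\qquad \|O\|\le1.\tag{3}$$
The state $\rho_0$ and the channels $\Phi_t^x$ may depend on $x$ in any measurable way, but not on $\theta$. Data re-uploading, ancillas and error correction are thus allowed. The constant $\eta>0$ is the global noise factor of [1]. The model is $2\pi$-periodic in each parameter.

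### 2.3 Gate Noise

For a generator $G$ and a real number $v$, put
$$\mathcal Z_v(\rho)=\tfrac{1+v}2\rho+\tfrac{1-v}2G\rho G,\qquad\text{so that}\qquad \mathcal Z_v\circ\mathcal Z_{v'}=\mathcal Z_{vv'}.$$
Gate $t$ *admits visibility* $v_t\in(0,1]$ if $\mathcal N_t=\mathcal N_t'\circ\mathcal Z_{v_t}$ for some channel $\mathcal N'_t$, with $G=G_t$. Every gate admits $v_t=1$. Smaller values give better bounds.

Dephasing of rate $p<1$ is the channel $\mathcal Z_{1-p}$.

Depolarizing noise $\rho\mapsto(1-p)\rho+pI/2^k$ after a $k$-qubit Pauli rotation admits $v=(1-p)/(1-p+2p\,4^{-k})$. To see this, write it as a Pauli channel and obtain $\mathcal N'$ by moving the weight of $G$ to the identity.

## 3 Fisher Information

We attach Fisher information to the gates rather than to the output state. Define
$$J_t=\min\Big\{\frac{v_t^2}{1-v_t^2},\,T\Big\},\qquad \mathcal J_j=\sum_{t:\,j(t)=j}J_t,\qquad \mathcal J=\mathrm{diag}(\mathcal J_1,\dots,\mathcal J_d),\tag{4}$$
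with $J_t=T$ when $v_t=1$. Write $\|\Delta\|_{\mathcal J}^2=\sum_j\mathcal J_j\Delta_j^2$.

Both entries of the minimum come from metrology. The first is the limit on the quantum Fisher information per use of a dephased rotation [13]. The second is the Heisenberg limit $T^2$ divided among $T$ gates. For single-qubit gates,
$$\frac{v^2}{1-v^2}=\frac{(1-p)^2}{p(2-p)}\ \ \text{(dephasing)},\qquad \frac{v^2}{1-v^2}=\frac{4(1-p)^2}{p(4-3p)}\ \ \text{(depolarizing)}.\tag{5}$$
The second value is between two and four times the first, and both are at most $1/p$. Computing $\mathcal J$ requires only gate counts and noise rates.

## 4 Effective Dimension

For a probability measure $\nu$ on $\mathbb R^d$, called the prior, and a bounded set $\Theta$, define
$$K_\nu(\theta)=-\log\int e^{-\|\theta-\theta'\|_{\mathcal J}^2}\,d\nu(\theta'),\qquad K(\Theta)=\inf_\nu\sup_{\theta\in\Theta}K_\nu(\theta).\tag{6}$$
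These quantities play the role of an effective dimension. If $\nu$ is Gaussian with mean $\theta^0$ and independent coordinates of variances $r_j^2$, direct integration gives
$$K_\nu(\theta)=\sum_j\Big[\frac12\log(1+2r_j^2\mathcal J_j)+\frac{\mathcal J_j(\theta_j-\theta_j^0)^2}{1+2r_j^2\mathcal J_j}\Big].\tag{7}$$
A coordinate that varies by much less than $\mathcal J_j^{-1/2}$ therefore costs almost nothing. Priors can be combined, since $\nu=\sum_ic_i\nu_i$ satisfies $K_\nu\le K_{\nu_i}+\log(1/c_i)$.

In (7), a short direction never cancels the cost of a long one. The volume ratio in (1) allows such cancellation, and this makes (1) fail.

**Proposition 4.1.** *There is a noiseless model satisfying the hypotheses of [1, Theorem 5.1] for which (1), with $\delta=1/2$, fails on every sample.*

*Proof.* Take $N=100$, $d=201$ and $\Theta=[0,\pi]^{200}\times[0,\epsilon]$. Let $x$ be uniform on $\{1,\dots,200\}$ and let $y=1$. Prepare $|x\rangle\otimes\bigotimes_jR_y(\theta_j)|0\rangle$, move qubit $x$ to the readout position by a controlled swap, and measure $Z$. Then $f_\theta(x)=\cos\theta_x$, the QFIM is the identity, and $m=L_f=1$.

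Use the loss $(1-yf)/2$, clipped to $[0,1]$. Set $\theta_x=0$ for sampled inputs and $\theta_x=\pi$ for the others. This gives $\hat R_N=0$ and $R\ge1/2$. As $\epsilon\to0$, the right side of (1) tends to $3\sqrt{\log 4/200}<1/4$. ∎

The error in [1] lies in its covering lemma. A volume comparison that bounds the covering number from below is used there to bound it from above.

## 5 Generalization Bound

We now state the main result, which is proved in Appendix B.2.

**Theorem 5.1 (Generalization Bound Under Gate Noise).** *Let $d,N\in\mathbb N$ and $\delta\in(0,1)$. Assume the following:*

- ***Loss:*** *$l$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument.*
- ***Model:*** *$f_\theta$ has the form (3), gate $t$ admits visibility $v_t$, and $\mathcal J$ is given by (4).*
- ***Prior:*** *$\nu$ does not depend on the sample.*

*Then, with probability at least $1-\delta$, every $\theta\in\mathbb R^d$ satisfies*
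$$R(\theta)\le\hat R_N(\theta)+5\eta L\sqrt{\frac{K_\nu(\theta)+1}{N}}+\sqrt{\frac{\log(1/\delta)+2\log(K_\nu(\theta)+2)}{2N}}.\tag{8}$$
*Moreover, every fixed bounded set $\Theta$ satisfies*
$$\mathrm{Gap}(\Theta)\le5\eta L\sqrt{K(\Theta)/N}.\tag{9}$$

The bound concerns the trained model itself. It involves no randomization of the parameters and no margin. The first corollary gives a valid counterpart of (1).

**Corollary 5.2 (Volume and Determinant).** *Let $\Theta$ be compact, and let $\Theta^+$ be the set of points within $\mathcal J$-distance $\sqrt d$ of it. Then*
$$K(\Theta)\le\log V_{\Theta^+}-\log V_d+\tfrac12\log\det(\mathcal J/d)+d.$$
*If $\Theta$ lies in a box with half-widths $r_1,\dots,r_d$, then*
$$K(\Theta)\le\sum_j\log(1+2r_j^2\mathcal J_j).\tag{10}$$

*Proof.* For the first claim, take $\nu$ uniform on $\Theta^+$ and restrict the integral in (6) to the $\mathcal J$-ball of radius $\sqrt d$ about $\theta$. For the second, center (7) at the center of the box and use $a/(1+a)\le\log(1+a)$. ∎

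By periodicity, the choice $r_j=\pi$ covers all of $\mathbb R^d$.

To compare with (1), take $\Theta=[-r,r]^d$ and let each parameter be used once. The diagonal entries of the QFIM are then at most one, so $m\le1$. Since $V_d^{1/d}\le\sqrt{2\pi e/d}$, the complexity term in (1) is at least $10\,rL_f\,d/\sqrt N$. Under the noise in (5), ours is at most
$$5\eta L\sqrt{d\log(1+2r^2\min\{d,1/p\})/N}.$$

The next two corollaries adapt to the outcome of training. In both, $\theta^0$ is an initialization chosen independently of the sample.

**Corollary 5.3 (Local Generalization Bound).** *There is a prior such that, for all $\theta$,*
$$K_\nu(\theta)\le3d\log\Big(1+\frac{2+2\|\theta-\theta^0\|_{\mathcal J}^2}{d}\Big)\le6+6\|\theta-\theta^0\|_{\mathcal J}^2 .$$

*Proof.* For $k\ge1$, let $\nu_k$ be the Gaussian prior with $r_j^2=k/(d\mathcal J_j)$, and put $\nu=\sum_k\nu_k/(k(k+1))$. Choose $k=\lfloor\|\theta-\theta^0\|_{\mathcal J}^2\rfloor+1$. Then (7) gives $K_{\nu_k}(\theta)\le d\log(1+2k/d)$. The mixture adds $\log(k(k+1))\le2d\log(1+k/d)$. ∎

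**Corollary 5.4 (Active Parameters).** *There is a prior such that, for all $\theta\in\theta^0+[-\pi,\pi]^d$,*
$$K_\nu(\theta)\le1+\sum_j\min\big\{\mathcal J_j(\theta_j-\theta^0_j)^2,\ \log d+\log(1+2\pi^2\mathcal J_j)\big\}.$$

*Proof.* Use a product prior. Its $j$th factor puts weight $d/(d+1)$ on the point $\theta_j^0$ and weight $1/(d+1)$ on a Gaussian with that mean and variance $\pi^2$. Apply (7) and the mixture rule to each factor, and use $d\log(1+1/d)\le1$. ∎

The corresponding result of Caro et al. [2, Theorem 3] has the form $\min_k\{\sqrt{k\log(Md)/N}+M\sum_{j>k}\Delta_j\}$, where $\Delta_j$ is the $j$th largest change in a gate. Suppose $M=1$ and every angle moves by $d^{-1/2}$. For $N\ge d$, that expression has order $\sqrt{d\log d/N}$. Under the noise in (5), either corollary gives $O(1/\sqrt{pN})$, independently of $d$.

Two further settings need separate arguments, which are given in Appendix B.3.

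**Theorem 5.5 (General Noise and General Gates).** *Let the loss be as in Theorem 5.1.*

*(a) In the model (3), suppose each $\mathcal N_t$ has Kraus operators $E_a$ satisfying*
$$\sum_{a,b}H_{ab}E_a^\dagger E_b=s_tG_t$$
*for some $s_t\in(0,1)$ and some Hermitian matrix $H$ with $\|H\|\le1$. Then*
$$\mathrm{Gap}(\mathbb R^d)\le2\eta L\sqrt{\frac1N\sum_j\log\Big(9\sum_{t:\,j(t)=j}s_t^{-2}\Big)}.$$

*(b) Replace the rotations in (3) by $d$ arbitrary trainable $k$-qubit channels, each used at most $M$ times. If every use is followed by $k$-qubit depolarizing noise of rate $p\in(0,1]$, then the gap over all choices of these channels is at most*
$$\eta L\sqrt{8\cdot16^k\,d\log(4eM/p)/N}.$$

The hypothesis of (a) says that the generator lies in the Kraus span of the noise. This is the condition that rules out Heisenberg scaling in metrology [22].

It holds for amplitude damping, whose Kraus operators are $E_0=\mathrm{diag}(1,\sqrt{1-p})$ and $E_1=\sqrt p\,|0\rangle\langle1|$. For $G=Z$, take $H=\mathrm{diag}(p/2,\,p/2-1)$. For $G=X$ or $Y$, take $H=\sqrt p\,G/2$. In each case $s=p/2$. Tensor products give $s=(p/2)^k$ for a Pauli string on $k$ damped qubits.

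## 6 Tightness Analysis

### 6.1 Methodology

We compare the bounds with the best performance of any training algorithm. Fix the loss $(1-yf)/2$ for $y\in\{\pm1\}$, clipped to $[0,1]$. For compact $\Theta$, define
$$\mathrm{Exc}(\Theta)=\inf_{\hat\theta}\sup_P\ \mathbb E\Big[R(\hat\theta)-\min_\Theta R\Big],$$
where $\hat\theta$ ranges over all possibly randomized maps from $N$ samples to $\mathbb R^d$. Taking $\hat\theta$ to be an empirical risk minimizer over $\Theta$ shows that $\sup_P\mathrm{Gap}(\Theta)\ge\mathrm{Exc}(\Theta)$.

A qubit channel has *coherence* $\lambda\in(0,1]$ if it maps diagonal matrices to diagonal matrices and maps $|0\rangle\langle1|$ to $\lambda|0\rangle\langle1|$. Dephasing along $Z$ and depolarizing noise have $\lambda=1-p$. Amplitude damping has $\lambda=\sqrt{1-p}$.

### 6.2 Result

**Theorem 6.1 (Lower Bound).** *Let $d,M\in\mathbb N$, let $\mathcal N$ have coherence $\lambda$, and put $J=\min\{dM,\lambda^2/(1-\lambda^2)\}$. There is a model (3) with $\eta=1$, in which each parameter drives $M$ single-qubit $Z$ rotations, each followed by $\mathcal N$, such that the following hold for every $N$.*

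*(a) For $0<r\le\pi$ and $A=r^2MJ$,*
$$\mathrm{Exc}([-r,r]^d)\gtrsim\min\Big\{1,\ A,\ \sqrt{d\log(1+A)/N}\Big\}.$$

*(b) Suppose $M=1$, the noise is dephasing or depolarizing, and $\mathcal J$ is computed from (5). Then every compact $\Theta\subset[-\pi/2,\pi/2]^d$ with $K(\Theta)\ge3d$ satisfies*
$$\mathrm{Exc}(\Theta)\gtrsim\min\big\{1,\sqrt{K(\Theta)/N}\big\}.$$

The proof is in Appendix C. For dephasing and depolarizing noise, (10) gives $K([-r,r]^d)\le d\log(1+8A)$. Hence (9), capped at one, is tight on cubes at every noise rate $p\in[0,1)$, provided $A\ge1$ or $N\ge d/A$. Part (b) shows that $K(\Theta)$ is also the right complexity measure for sets of arbitrary shape, once it is at least $3d$.

**Corollary 6.2 (Optimal Rate).** *Let $0\le p\le1/2$. Consider models with $\eta=1$ and $d$ parameters, each driving $M$ single-qubit Pauli rotations. Let every rotation be followed by dephasing, depolarizing or amplitude damping noise of rate $p$. For each of these noise types, the supremum of $\mathrm{Gap}(\mathbb R^d)$ over models, distributions and losses with $L\le1$ is*
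$$\asymp\ \min\Bigg\{1,\sqrt{\frac{d\log(1+M\min\{d,1/p\})}{N}}\Bigg\}.$$

*Proof.* Corollary 5.2 with $v_t=1$ gives the upper bound with the logarithmic factor $\log(1+2\pi^2M^2d)\asymp\log(1+Md)$. For $p>0$, the factor $\log(1+M/p)$ follows from (5) and (10) for the first two noise types, and from Theorem 5.5(a) for the third.

For the lower bound, apply Theorem 6.1(a) with $r=\pi$. In all three cases $J\ge\min\{dM,1/(6p)\}$, and so $A\ge1$. ∎

## 7 Discussion

For $M=1$, Corollary 6.2 says that a noisy angle contributes order $\log(1/p)$ to the sample complexity, however large the circuit is. Noise starts to reduce the worst-case complexity when $p$ exceeds about $1/d$. Over the whole parameter space the gain is logarithmic. Near the initialization it can be polynomial in $d$.

Some condition on the noise is necessary. A bit flip after a $Z$ rotation can be corrected exactly with one noiseless partner qubit and the code $\{|00\rangle,|11\rangle\}$. The noiseless lower bound therefore persists under such noise. We do not classify all channels outside the Kraus span condition.

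Our tightness results concern the worst circuit of the form (3), and the circuit in Theorem 6.1 has noiseless state preparation and readout. A particular architecture or data distribution may generalize better. The complexity term in (8) depends on the sample only through the trained parameters. Finally, noise can raise the training error, so a smaller gap need not mean a smaller risk.

## 8 Conclusions

The generalization gap of a noisy parameterized quantum model is controlled by the logarithm of a Fisher volume computed from its gates. This yields global and local bounds without gradient or determinant assumptions. It also yields the optimal joint dependence on dimension, parameter reuse, noise rate and sample size for three standard noise channels. A natural next question is the optimal rate when state preparation, readout and idle qubits are noisy as well.

## Appendix A

### A.1 Parameter Space Geometry

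We first write the circuit as an average over random angles. For dephased gates this is a classical simulation in the sense of [13]. For nearly noiseless gates, we add dephasing and cancel it by a signed combination of channels, as in [14].

**Lemma A.1 (Random Angles).** *There are distributions $Q_\theta$ on $(\mathbb R/2\pi\mathbb Z)^T$, with uniformly bounded log-densities, and a function $g$ with $|g|\le\sqrt e\,\eta$, such that*
$$f_\theta(x)=\mathbb E_{\phi\sim Q_\theta}\,g(\phi,x),\qquad \mathrm{KL}(Q_\theta\|Q_{\theta'})\le\|\theta-\theta'\|_{\mathcal J}^2 .$$

*Proof.* Put $\bar v_t=\min\{v_t,\sqrt{T/(T+1)}\}$, so that $J_t=\bar v_t^2/(1-\bar v_t^2)$. Let the angles $\xi_t$ be independent, with densities proportional to $e^{\kappa_t\cos\xi}$. By continuity, we can choose $\kappa_t>0$ so that $\mathbb E\cos\xi_t=\bar v_t$. Let $Q_\theta$ be the law of $(\theta_{j(t)}+\xi_t)_t$.

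We have
$$\mathcal U_t^\xi(\rho)=\tfrac{1+\cos\xi}2\rho+\tfrac{1-\cos\xi}2G_t\rho G_t-\tfrac i2\sin\xi\,[G_t,\rho].$$
Since $\xi_t$ is symmetric, $\mathbb E\,\mathcal U_t^{\xi_t}=\mathcal Z_{\bar v_t}$. Therefore
$$\mathcal N_t\circ\mathcal U_t^{\theta_{j(t)}}=\mathbb E\ \mathcal N_t'\circ\mathcal Z_{v_t/\bar v_t}\circ\mathcal U_t^{\theta_{j(t)}+\xi_t}.$$
Let $g(\phi,x)$ be the output of (3) with each noisy gate replaced by $\mathcal N_t'\circ\mathcal Z_{v_t/\bar v_t}\circ\mathcal U_t^{\phi_t}$. Independence and multilinearity give $f_\theta=\mathbb E g$.

The map $\mathcal Z_{v_t/\bar v_t}$ is a real combination of two unitary channels. The absolute values of its coefficients sum to $v_t/\bar v_t\le\sqrt{1+1/T}$. Expanding all $T$ of these maps gives $|g|\le\eta(1+1/T)^{T/2}\le\sqrt e\,\eta$.

Now fix one gate and drop its index. In terms of modified Bessel functions, $\bar v=I_1(\kappa)/I_0(\kappa)$. The recurrence $I_0-I_2=2I_1/\kappa$ and the Turán inequality $I_0I_2\le I_1^2$ [23] give
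$$1-\bar v^2\le1-I_2/I_0=2\bar v/\kappa.$$
The divergence between two shifts of $\xi$ that differ by $\Delta$ is thus
$$\kappa\,\mathbb E[\cos\xi-\cos(\xi+\Delta)]=\kappa\bar v(1-\cos\Delta)\le\frac{\bar v^2}{1-\bar v^2}\Delta^2 .$$
Summing over the gates completes the proof. ∎

### A.2 A Common Reference Distribution

The next step is a standard mixture inequality; see [15].

**Lemma A.2 (Mixture Bound).** *The distribution $Q=\int Q_{\theta'}\,d\nu(\theta')$ satisfies $\mathrm{KL}(Q_\theta\|Q)\le K_\nu(\theta)$ for every $\theta$.*

*Proof.* Put $c(\theta')=\|\theta-\theta'\|_{\mathcal J}^2$ and define the probability measure $d\nu'=e^{K_\nu(\theta)-c}\,d\nu$. Writing $q$ for densities, Jensen's inequality gives
$$\log q=-K_\nu(\theta)+\log\int q_{\theta'}e^{c}\,d\nu'\ge-K_\nu(\theta)+\int(\log q_{\theta'}+c)\,d\nu'.$$
Hence
$$\mathrm{KL}(Q_\theta\|Q)\le K_\nu(\theta)+\int[\mathrm{KL}(Q_\theta\|Q_{\theta'})-c]\,d\nu'.$$
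The integrand is nonpositive by Lemma A.1. ∎

## Appendix B

### B.1 Bounding Empirical Rademacher Complexity

Part (a) below is standard [16]. Part (b) is a quantum analogue, proved by the method of Ahlswede and Winter [18].

**Lemma B.1 (Entropy Bounds).** *In each of the following cases, $\hat{\mathcal R}_N(\Theta)\le B\sqrt{2K/N}$ for every sample.*

*(a) $f_\theta(x)=\mathbb E_{Q_\theta}g(\phi,x)$ with $|g|\le B$, and some $Q$ satisfies $\mathrm{KL}(Q_\theta\|Q)\le K$ for all $\theta\in\Theta$.*

*(b) $f_\theta(x)=\langle\Psi_\theta|O_x|\Psi_\theta\rangle$ with $O_x$ Hermitian and $\|O_x\|\le B$. In some countable orthonormal basis, $|\langle e_k|\Psi_\theta\rangle|^2=w(k)$ for all $\theta$, where $w$ is a probability distribution of entropy at most $K$.*

*Proof.* Let $\beta>0$. In case (a), the variational formula for relative entropy gives
$$\beta\sum_i\sigma_if_\theta(x_i)\le K+\log F,\qquad F=\mathbb E_Q\,e^{\beta\sum_i\sigma_ig(\phi,x_i)}.$$
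Since $\cosh a\le e^{a^2/2}$, we have $\mathbb E_\sigma F\le e^{N\beta^2B^2/2}$.

In case (b), first let $w$ have finite support, and compress the $O_x$ to the span of that support. Put $\tau=\sum_kw(k)|e_k\rangle\langle e_k|$, so that $-\langle\Psi_\theta|\log\tau|\Psi_\theta\rangle\le K$. The largest eigenvalue of a Hermitian matrix $X$ is at most $\log\mathrm{Tr}\,e^X$. The displayed inequality therefore holds with
$$F=\mathrm{Tr}\exp\Big(\log\tau+\beta\sum_i\sigma_iO_{x_i}\Big).$$
The Golden–Thompson inequality gives
$$\mathbb E_{\sigma_i}\mathrm{Tr}\,e^{X+\beta\sigma_iO_{x_i}}\le\mathrm{Tr}[e^X\cosh(\beta O_{x_i})]\le e^{\beta^2B^2/2}\,\mathrm{Tr}\,e^X.$$
Applying this to each sign in turn, we again obtain $\mathbb E_\sigma F\le e^{N\beta^2B^2/2}$.

In both cases $F$ does not depend on $\theta$. Jensen's inequality gives $N\hat{\mathcal R}_N\le K/\beta+N\beta B^2/2$, and we optimize over $\beta$.

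If $w$ has infinite support, project $\Psi_\theta$ onto the first $n$ basis vectors and normalize. As $n\to\infty$, these vectors converge uniformly in $\theta$, and the entropies converge to that of $w$. ∎

### B.2 Generalization Bound

*Proof of Theorem 5.1.* Suppose $K_\nu\le K$ on $\Theta$. Lemmas A.1, A.2 and B.1(a) give $\hat{\mathcal R}_N(\Theta)\le\eta\sqrt{2eK/N}$. By (2) and $\sqrt{8e}<5$, we get $\mathrm{Gap}(\Theta)\le5\eta L\sqrt{K/N}$. Taking the infimum over $\nu$ proves (9).

For (8), apply this estimate and (2) to each nonempty set $\{\theta:K_\nu(\theta)\le k\}$, $k\ge1$, with failure probability $\delta/(k(k+1))$. These probabilities sum to at most $\delta$. For a given $\theta$, take $k=\lfloor K_\nu(\theta)\rfloor+1$ and use $k(k+1)\le(K_\nu(\theta)+2)^2$. ∎

### B.3 General Noise and General Gates

*Proof of Theorem 5.5(a).* We implement each noisy gate exactly from a program state of finite entropy. The shift construction is related to the one in [17]. Fix a gate and drop its index.

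A unitary change of Kraus operators makes $H$ diagonal, with entries $h_a\in[-1,1]$. Put
$$F_\pm=\sum_a\tfrac{1\pm h_a}2E_a^\dagger E_a=\tfrac12(I\pm sG).$$
These operators are invertible. The Kraus operators $\sqrt{(1\pm h_a)/2}\,E_aF_\pm^{-1/2}$ define channels $\mathcal M_\pm$, and
$$\mathcal N(\rho)=\sum_\pm\mathcal M_\pm\big(F_\pm^{1/2}\rho F_\pm^{1/2}\big).$$

Let $z=(1-s)/(1+s)$. Then $q(n)=s\,z^{|n|}$ is a probability distribution on $\mathbb Z$ with variance $(1-s^2)/(2s^2)$. The program state for the angle $\phi$ is $\sum_n\sqrt{q(n)}\,e^{in\phi}|n\rangle$.

Let $\Pi_\pm=(I\pm G)/2$. Apply the unitary $\Pi_+\otimes I+\Pi_-\otimes\sum_n|n-1\rangle\langle n|$ to the system and the program, and then measure $n$. Up to a global phase, outcome $n$ applies
$$\big(\sqrt{q(n)}\,\Pi_++\sqrt{q(n+1)}\,\Pi_-\big)e^{-i\phi G/2}$$
to the system. For $n\ge0$, the first factors are multiples of $F_+^{1/2}$ whose squares sum to $F_+$. For $n<0$, the same holds with $F_-$. Applying $\mathcal M_+$ or $\mathcal M_-$ accordingly realizes $\mathcal N\circ\mathcal U^\phi$.

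Only the program states depend on $\theta$. Hence $f_\theta(x)=\langle\Psi_\theta|O_x|\Psi_\theta\rangle$ with $\|O_x\|\le\eta$, where $\Psi_\theta$ is the tensor product of all program states. Grouping basis vectors by the sums $k_j=\sum_{t:j(t)=j}n_t$ gives
$$\Psi_\theta=\sum_{k\in\mathbb Z^d}\sqrt{w(k)}\,e^{i\langle k,\theta\rangle}e_k.$$
Here the $e_k$ are orthonormal and independent of $\theta$, and $w$ is the joint law of the $k_j$ when the $n_t\sim q_t$ are independent.

An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$ [24]. For $k_j$ we have $V+\frac1{12}\le\frac12\sum_{t:j(t)=j}s_t^{-2}$. Since $\pi e<9$, Lemma B.1(b) and (2) give the claim. ∎

*Proof of Theorem 5.5(b).* The $k$-qubit channels form a convex body $\mathcal C$ of dimension $h\le16^k$. Its barycenter is invariant under unitary rotations of the output, so it is the completely depolarizing channel. Take this channel as the origin. The noisy version of $\mathcal E\in\mathcal C$ is then $(1-p)\mathcal E$.

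Let $Q_{\mathcal E}$ be the law of $M$ independent uniform points of $(1-p)\mathcal E+p\,\mathcal C\subset\mathcal C$. Insert one such point at each use of the noisy gate. By independence and multilinearity, the model is the average of an output $g$ with $|g|\le\eta$. Extend $g$ by zero when a point lies outside $\mathcal C$.

Define $Q$ by drawing $c$ uniformly from $\mathcal C-\mathcal C$ and then drawing $M$ independent uniform points of $c+p(1+1/M)\mathcal C$. This last set contains $(1-p)\mathcal E+p\,\mathcal C$ whenever
$$c\in(1-p)\mathcal E-(p/M)\mathcal C\subset\mathcal C-\mathcal C.$$
The Rogers–Shephard inequality [25] gives $\mathrm{vol}(\mathcal C-\mathcal C)\le4^h\mathrm{vol}(\mathcal C)$, so this event has probability at least $(p/4M)^h$. Therefore
$$\frac{dQ_{\mathcal E}}{dQ}\le(4M/p)^h(1+1/M)^{Mh}\le(4eM/p)^h.$$
Take products over the $d$ trainable channels. Lemma B.1(a), with $K=dh\log(4eM/p)$, and (2) give the claim. ∎

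## Appendix C

### C.1 A Circuit with Fourier Features

In the setting of Theorem 6.1, define
$$m_0=\max\{1,\lfloor J\rfloor\},\quad w=\min\{d,m_0\},\quad u=\lfloor m_0/w\rfloor,\quad n=\lfloor M/u\rfloor,\quad\mu=\lambda^{wu},$$
$$\Lambda=\max\Big\{1,\Big\lfloor\frac{\mu\sqrt n}{2\pi}\Big\rfloor\Big\},\qquad\gamma=\tfrac1{10}\min\{\tfrac12,\mu\sqrt n\},\qquad W=wu^2\Lambda^2.$$
Since $J\le dM$, we have $1\le u\le M$. Also $nu\asymp M$, $wu\asymp\max\{1,J\}$ and $\gamma\Lambda\asymp\mu\sqrt n$.

If $J\ge1$, then $wu\le J$ and $\lambda^2\ge J/(1+J)$, so $\mu^2\ge1/e$. If $J<1$, then $w=u=1$ and $\mu^2=J/(1+J)$. It follows that
$$\gamma^2W\asymp MJ,\qquad\text{and either }\gamma=\tfrac1{20}\text{ or }W=1.\tag{11}$$

An input is a triple $x=(a,k,b)$. Here $a\in\{-u,\dots,u\}^d$ has at most $w$ nonzero entries, $k\in\{1,\dots,\Lambda\}$, and $b\in[0,2\pi)$.

**Lemma C.1 (Fourier Features).** *There is a circuit of the form required in Theorem 6.1 with $f_\theta=\gamma h_\theta$, where $h_\theta(x)=\cos(k\langle a,\theta\rangle+b)$.*

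*Proof.* Use $M$ qubits for each parameter, each undergoing one noisy rotation. Given $a\ne0$, form $n$ disjoint groups, each containing $|a_j|$ qubits of parameter $j$ for every $j$. Prepare each group in $(|z\rangle+|\bar z\rangle)/\sqrt2$. The string $z$ is $0$ where $a_j>0$ and $1$ where $a_j<0$, and $\bar z$ is its complement.

Put $\phi=\langle a,\theta\rangle$. After the noisy gates, the state of a group is a diagonal matrix plus
$$\tfrac12\lambda^{\|a\|_1}\big(e^{-i\phi}|z\rangle\langle\bar z|+e^{i\phi}|\bar z\rangle\langle z|\big).$$
For $c\in[0,1]$, measure the POVM
$$\big[I+c\big(e^{-i\omega}|z\rangle\langle\bar z|+e^{i\omega}|\bar z\rangle\langle z|\big)\big]\frac{d\omega}{2\pi}.$$
Since $\|a\|_1\le wu$, for any prescribed $\mu'\in(0,\mu]$ we can choose $c$ so that the outcomes are $\omega_i=\phi+\xi_i$, with the $\xi_i$ independent of density $(1+\mu'\cos\xi)/2\pi$. If $a=0$, generate such outcomes classically.

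Put $S=\sum_{j=1}^ne^{i\xi_j}$. The estimate $\hat\phi=\arg\sum_je^{i\omega_j}$ equals $\phi+\arg S$ modulo $2\pi$. By symmetry,
$$\mathbb E\cos(k\hat\phi+b)=c_k\,h_\theta(x),\qquad c_k=\mathbb E\cos(k\arg S).$$
It suffices to choose $\mu'$ so that $c_k\ge\gamma$. The final channel can then prepare a qubit whose $Z$ expectation is $(\gamma/c_k)\cos(k\hat\phi+b)$.

*Case $\mu\sqrt n\ge2\pi$.* Take $\mu'=\mu$. Then $\mathbb ES=n\mu/2$ and $\mathbb E|S-\mathbb ES|^2\le n$. The inequality $|\arg\zeta|\le\pi|\zeta-1|$, applied to $\zeta=S/\mathbb ES$, gives $\mathbb E(\arg S)^2\le4\pi^2/(n\mu^2)$. Hence $c_k\ge1-2\pi^2k^2/(n\mu^2)\ge1/2$.

*Case $\mu\sqrt n<2\pi$.* Now $k=1$. Choose $\mu'$ so that $\beta:=\mu'\sqrt n=\min\{1/2,\mu\sqrt n\}$. Let $\mathbb E_0$ denote expectation over independent uniform angles. The likelihood ratio is
$$\prod_j(1+\mu'\cos\xi_j)=1+\mu'\,\mathrm{Re}\,S+E.$$
By orthogonality,
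$$\mathbb E_0E^2=(1+\mu'^2/2)^n-1-\beta^2/2\le\beta^4/4.$$
We have $\mathbb E_0|S|^2=n$ and $\mathbb E_0|S|^4\le2n^2$, so Hölder's inequality gives $\mathbb E_0|S|\ge\sqrt{n/2}$. Under $\mathbb E_0$, the angle $\arg S$ is uniform and independent of $|S|$. Thus
$$c_1\ge\frac{\mu'}2\,\mathbb E_0|S|-\frac{\beta^2}2\ge\frac{\beta}{\sqrt8}-\frac{\beta^2}2\ge\frac\beta{10}=\gamma.\qquad∎$$

### C.2 Distances Between Models

We now fix the input distribution. Split $\{1,\dots,d\}$ into $w$ blocks of size $\lfloor d/w\rfloor$ or $\lceil d/w\rceil$. Treat the blocks independently. In each one, with probability $1/2$, choose a uniform index $j$ and draw $a_j$ uniformly from $\{\pm1,\dots,\pm u\}$. All other entries of $a$ are zero. Draw $k$ and $b$ independently and uniformly.

Put $\Gamma(\Delta)=1-\mathbb E\cos(k\langle a,\Delta\rangle)$. Averaging over $b$ gives
$$\mathbb E\,h_\theta h_{\theta'}=\tfrac12\big(1-\Gamma(\theta-\theta')\big),\qquad\mathbb E(h_\theta-h_{\theta'})^2=\Gamma(\theta-\theta').\tag{12}$$

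**Lemma C.2 (Separation).** *For $\Delta\in[-\pi,\pi]^d$,*
$$\Gamma(\Delta)\asymp\min\{1,Y_*\},\qquad Y_*=\frac wd\sum_j\min\{1,u^2\Lambda^2\Delta_j^2\}.$$

*Proof.* Let $\psi_u(t)=\frac1u\sum_{i=1}^u(1-\cos it)$. For all real $t$, we have $\psi_u(t)\lesssim\min\{1,u^2t^2\}$. The reverse inequality holds for $|t|\le\pi$. If $u|t|\le\pi$, it follows from $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$. Otherwise the Dirichlet kernel formula gives $\sum_{i=1}^u\cos it\le\pi/(2|t|)\le u/2$, so $\psi_u(t)\ge1/2$. By periodicity, $\psi_u\gtrsim\psi_1$ on all of $\mathbb R$.

Next, for $|t|\le\pi$,
$$\mathbb E_k\psi_u(kt)\gtrsim\min\{1,u^2\Lambda^2t^2\}.$$
If $\Lambda|t|\le\pi$, this follows by keeping the terms with $k\ge\Lambda/2$. Otherwise, use $\mathbb E_k\psi_1(kt)=\psi_\Lambda(t)\ge1/2$.

For a block $B$, put $y_B=\frac1{2|B|}\sum_{j\in B}\psi_u(k\Delta_j)\in[0,1]$, and let $Y=\sum_By_B$. Independence and symmetry give
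$$\Gamma(\Delta)=\mathbb E_k\Big[1-\prod_B(1-y_B)\Big]\asymp\mathbb E_k\min\{1,Y\}.$$
The estimates above show that $Y\le CY_*$ for every $k$, with $C$ absolute, and that $\mathbb E_kY\gtrsim Y_*$. The upper bound follows at once. For the lower bound, concavity gives $\min\{1,Y\}\ge\frac{Y}{CY_*}\min\{1,CY_*\}$ when $Y_*>0$, and we take expectations. ∎

### C.3 Lower Bound

**Lemma C.3 (Packing).** *Let $\mathcal V\subset\Theta$ be finite with $|\mathcal V|\ge4$. Suppose $\Gamma(\vartheta-\vartheta')\asymp\alpha^2$ for all distinct $\vartheta,\vartheta'\in\mathcal V$, where $\alpha>0$. Then*
$$\mathrm{Exc}(\Theta)\gtrsim\gamma\min\big\{\alpha^2,\ \alpha\sqrt{\log|\mathcal V|/N}\big\}.$$

*Proof.* For $\vartheta\in\mathcal V$, let $P_\vartheta(y\mid x)=(1+\epsilon yh_\vartheta(x))/2$, where $0<\epsilon\le1/2$. By (12), under $P_\vartheta$,
$$R(\theta)-R(\vartheta)=\tfrac14\gamma\epsilon\,\Gamma(\theta-\vartheta)\ge0.$$
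Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le\frac43\epsilon^2\Gamma(\vartheta-\vartheta')$.

Choose $\epsilon=c\min\{1,\sqrt{\log|\mathcal V|/(N\alpha^2)}\}$ with a small absolute constant $c$. The divergences between the $N$-sample distributions are then at most $\frac14\log|\mathcal V|$. By Fano's inequality [24], every estimator of a uniformly chosen $\vartheta$ errs with probability at least
$$1-\frac14-\frac{\log2}{\log|\mathcal V|}\ge\frac14.$$

Apply this to the point of $\mathcal V$ nearest to $\hat\theta$ in the pseudometric $\sqrt\Gamma$. When it errs, the triangle inequality gives $\Gamma(\hat\theta-\vartheta)\gtrsim\alpha^2$. The average excess risk is therefore $\gtrsim\gamma\epsilon\alpha^2$. ∎

*Proof of Theorem 6.1(a).* Put
$$\alpha^2=\min\{1,r^2W\},\qquad \tau=\frac{\alpha}{64\sqrt W},\qquad q=1+\lfloor r/\tau\rfloor.$$
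Then $q\ge65$ and $\alpha^2\log q\asymp\log(1+r^2W)$.

Consider the grid $\{0,\tau,\dots,(q-1)\tau\}^d\subset[0,r]^d$. At most $2^dq^{d/2}$ grid points differ from a given one in fewer than $d/2$ coordinates. A greedy choice gives a set $\mathcal V$ whose points pairwise differ in at least $d/2$ coordinates, with
$$|\mathcal V|\ge(q/4)^{d/2}\ge\max\{4,q^{d/4}\}.$$
Since $u\Lambda\tau\le1$, each difference of distinct points satisfies $W\tau^2/2\le Y_*\le Wr^2$. Lemma C.2 gives $\Gamma\asymp\alpha^2$ on these differences. Lemma C.3 then yields
$$\mathrm{Exc}([-r,r]^d)\gtrsim\min\Big\{\gamma\alpha^2,\ \sqrt{d\,\gamma^2\log(1+r^2W)/N}\Big\}.$$

Now use (11). If $\gamma=1/20$, then $r^2W\asymp A$. Otherwise $W=1$, and $r\le\pi$ gives $\gamma^2\log(1+r^2)\asymp\gamma^2r^2\asymp A\lesssim1$. In both cases,
$$\gamma^2\log(1+r^2W)\asymp\log(1+A),\qquad\gamma\alpha^2\gtrsim\min\{1,A\}.\qquad∎$$

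*Proof of Theorem 6.1(b).* Write $K=K(\Theta)$. All $\mathcal J_j$ are equal, and (5) gives $J\le\mathcal J_1\le4J$. The point prior at the origin shows that $3d\le K\le\pi^2d\,\mathcal J_1/4$. Hence $J\ge1/4$.

It follows that $\gamma\asymp1$ and $w\asymp\mathcal J_1$. Also $u=n=\Lambda=1$. For differences of points of $\Theta$, Lemma C.2 becomes
$$\Gamma(\Delta)\asymp\min\{1,\|\Delta\|_{\mathcal J}^2/d\}.$$

Let $\mathcal V\subset\Theta$ be maximal subject to $\|\vartheta-\vartheta'\|_{\mathcal J}^2\ge K/2$ for distinct points. By maximality, the uniform prior on $\mathcal V$ gives $K\le\log|\mathcal V|+K/2$. Thus $\log|\mathcal V|\ge K/2\ge3/2$, and in particular $|\mathcal V|\ge4$. Since $K/2\ge d$, Lemma C.3 applies with $\alpha=1$ and gives the claim. ∎

## References

[1] B. Khanal, P. Rivas. Data-dependent generalization bounds for parameterized quantum models under noise. arXiv:2412.11451 (2024).

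[2] M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio, P. J. Coles. Generalization in quantum machine learning from few training data. *Nat. Commun.* 13, 4919 (2022).

[3] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.30.1 (2026).

[4] A. Abbas et al. The power of quantum neural networks. *Nat. Comput. Sci.* 1, 403 (2021).

[5] L. Banchi, J. Pereira, S. Pirandola. Generalization in quantum machine learning: a quantum information standpoint. *PRX Quantum* 2, 040321 (2021).

[6] P. Rodriguez-Grasa et al. A PAC-Bayesian approach to generalization for quantum models. arXiv:2603.22964 (2026).

[7] J. Xu, D. Zeng, J. Paisley, Q. Zhao. Beyond parameter count: a PAC-Bayesian view of Fisher complexity and generalization in quantum policies and value functions. arXiv:2607.06230 (2026).

[8] Y. Du, Z. Tu, X. Yuan, D. Tao. Efficient measure for the expressivity of variational quantum algorithms. *Phys. Rev. Lett.* 128, 080506 (2022).

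[9] K. Bu, D. E. Koh, L. Li, Q. Luo, Y. Zhang. Effects of quantum resources and noise on the statistical complexity of quantum circuits. *Quantum Sci. Technol.* 8, 025013 (2023).

[10] A. Lukianenko, Y. J. Patel, N. Kenbayev, V. Dunjko. Beyond error mitigation: using boosting for noisy quantum machine learning. arXiv:2611.25752 (2026).

[11] H. M. Ngo et al. Noise-regularized training of quantum circuit Born machines under a finite shot budget. arXiv:2611.06630 (2026).

[12] Z. Zhang, Z. Jia, X. Li, Y. Dong. A theory of finite-noise optima and generalization in quantum machine learning. arXiv:2608.24229 (2026).

[13] R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nat. Commun.* 3, 1063 (2012).

[14] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Phys. Rev. Lett.* 119, 180509 (2017).

[15] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 2451 (1997).

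[16] S. M. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NeurIPS* (2008).

[17] G. Vidal, L. Masanes, J. I. Cirac. Storing quantum dynamics in quantum states: a stochastic programmable gate. *Phys. Rev. Lett.* 88, 047905 (2002).

[18] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 569 (2002).

[19] S. F. Huelga et al. Improvement of frequency standards with quantum entanglement. *Phys. Rev. Lett.* 79, 3865 (1997).

[20] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS* (2007).

[21] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press (2018).

[22] S. Zhou, L. Jiang. Asymptotic theory of quantum channel estimation. *PRX Quantum* 2, 010343 (2021).

[23] V. R. Thiruvenkatachar, T. S. Nanjundiah. Inequalities concerning Bessel functions and orthogonal polynomials. *Proc. Indian Acad. Sci. A* 33, 373 (1951).

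[24] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. Wiley (1991).

[25] C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 220 (1957).
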